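# Cubic Mixing Time of MCMC Sampling for Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The MCMC sampler for size-$k$ nonsymmetric determinantal point processes ($k$-NDPPs) starts from a uniformly random subset and repeatedly resamples a random pair of items. Han et al. (2022) made each iteration fast, ran $k^2$ iterations, and asked whether the mixing time can be improved. Up to logarithmic factors, the best known lower bound is $k^2$, and it is attained from a good starting set. We construct kernels of size polynomial in $k$ on which the sampler needs $\Omega(k^3/\log^{10}k)$ iterations. We also prove that $O(k^3\log k+k^2\log\log d)$ iterations suffice for every rank-$d$ kernel and every start in the support, whatever the entries and the number of items. The worst-case exponent is therefore exactly three. For symmetric DPPs, in contrast, a bad start does not change the exponent.

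**Table 1.** Iterations of the pair-exchange chain at constant accuracy. The target is $\mu$ and the initial set is $S_0$.

| Source | Start | Iterations |
|---|---|---|
| Bound used by Han et al. (2022) | any | $O(k^2\log(1/\mu(S_0)))$ |
| Anari et al. (2021a), Anari (2026) | any | $O(k^2\log\log(1/\mu(S_0)))$ |
| Anari et al. (2021a) | worst | $\widetilde\Omega(k^2)$ |
| **Theorem 2** | uniform | $\Omega(k^3/\log^{10}k)$ |
| **Theorem 4** | any | $O(k^3\log k+k^2\log\log d)$ |

## 1 Introduction

Nonsymmetric DPPs model both attraction and repulsion between items (Gartrell et al., 2019). Because of attraction, a local sampler has to exchange two items at a time. Han et al. (2022) implemented one such exchange in time logarithmic in the number of items, with a factor depending on the conditioning of the kernel.

Their total runtime is proportional to the number of iterations. They set this number to $k^2$, observed linear growth on synthetic kernels, and left an improved mixing time as future work. However, their sampler starts from a uniformly random set, and the available guarantees deteriorate without limit as the probability of that set decreases. We determine how many iterations this sampler needs in the worst case.

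### 1.1 Contributions

Our main result is a lower bound of $k^3/\mathrm{polylog}(k)$ iterations from the uniform start (Theorem 2). Thus no general guarantee can be linear or quadratic in $k$, even with extra factors polylogarithmic in the size of the kernel.

We match the exponent with an upper bound that does not depend on the starting probability (Theorem 4). Together, the theorems show that the factor $\log(1/\mu(S_0))$ in the bound used by Han et al. can be replaced by $k\log k+\log\log d$, but not by $k^{1-c}\,\mathrm{polylog}(n)$ for any $c>0$.

The entries of our kernels span a doubly exponential range. This is unavoidable: by the second row of Table 1, a start that needs $k^{2+c}$ iterations has doubly exponentially small probability. Our results concern worst-case guarantees and do not conflict with the experiments of Han et al.

### 1.2 Related Work

Alimohammadi et al. (2021) proved that the chain has polynomial relaxation time. Anari et al. (2021a) established entropy contraction for fractionally log-concave distributions and gave block-diagonal examples needing $\widetilde\Omega(k^2)$ steps. Anari (2026) obtained the sharp fractional log-concavity of $k$-NDPPs. Combined with the local-search initialization of Anari and Vuong (2021), these results give $\widetilde O(k^2)$ iterations. The extra factor $k$ in our bounds is therefore the cost of the uniform start.

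For symmetric $k$-DPPs, Anari et al. (2021b) proved that single-item exchanges mix in $O(k\log k)$ steps from every start. Our upper bound follows their plan of reaching a warm start through an approximate exchange inequality. Their argument needs only that every item be resampled once. Theorem 2 shows that, for NDPPs, even resampling every pair of positions many times is not enough.

Our exchange inequality is an approximate form of the valuated delta-matroid axiom (Dress and Wenzel, 1991). Anari and Vuong (2021) proved related inequalities for NDPPs. The consistency of greedy pair additions is known in exact form from Dress and Terhalle (1995).

## 2 Background

**Notation.** We write $S+a$ and $S-a$ for adding and removing an item, and $\oplus$ for symmetric difference. Logarithms are natural.

### 2.1 Nonsymmetric DPPs

A kernel is a matrix $L=XWX^\top$ with $X\in\mathbb R^{n\times d}$ and $W+W^\top\succeq0$. For $2\le k\le d\le n$, the $k$-NDPP is the distribution $\mu(S)\propto\det L_S$ on $k$-subsets of $[n]$.

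### 2.2 MCMC Sampling for $k$-NDPPs

One step from $S$ removes a uniformly random pair, leaving the *retained* set $A$. It then moves to $S'=A+a+b$ with probability proportional to $\det L_{S'}$. We call $a$ and $b$ *new*, even if they were just removed. Started from a uniformly random $k$-set, this is Algorithm 1 of Han et al. (2022).

**Proposition 1 (known).** *One step multiplies the KL divergence from $\mu$ by at most $1-1/\binom k2$.*

This follows from Lemma 12 of Alimohammadi et al. (2021), Corollary 2 of Anari (2026), and Theorem 5 of Anari et al. (2021a).

## 3 A Nearly Cubic Lower Bound

**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large even $k$ and every $n\ge k^6$, there is a kernel with $d\le k^4$ and all $k\times k$ principal minors positive for which the uniformly started chain satisfies*
$$\|\mathrm{Law}(S_t)-\mu\|_{\rm TV}\ge0.99\qquad\text{for all }t\le ck^3/\log^{10}k.$$

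### 3.1 Kernels from Seating Rules

We call the $d$ columns of $X$ *seats*. The seats are the vertices of a disjoint union of paths, whose edges are totally ordered by *price*. Each item may use certain seats. Each permitted item–seat pair is *primary* or *secondary*, and the primary pairs form a forest.

Given $\delta>0$, set $W_{uv}=-W_{vu}=\delta^{(k+1)2^l}$ for the $l$-th cheapest edge $uv$. Primary entries of $X$ are prescribed positive algebraic numbers. Secondary entries are $\delta$ times algebraically independent reals. All other entries of $W$ and $X$ are zero.

A *configuration* is a matching with $k/2$ edges. Of two configurations, the cheaper one is the one avoiding the most expensive edge on which they differ. A *seating* of a $k$-set places its items bijectively on the seats of a configuration, using permitted pairs.

**Lemma 3.** *Suppose some $k$-superset of $A$ has a seating. Call such a seating optimal if it has the cheapest possible configuration and, subject to that, the fewest secondary pairs. Let $J$ be the seats of that configuration. As $\delta\to0$, the law $\mu(\cdot\mid A\subseteq S')$ concentrates on the sets with an optimal seating. Their limiting probabilities are proportional to the squared lowest-order coefficient of $\det X_{S',J}$.*

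### 3.2 The Construction

Set
$$M=\lceil49\log^2k\rceil,\qquad r=4M,\qquad\theta=\frac1{2\sqrt M},\qquad N=\Big\lfloor\frac k{40r^2}\Big\rfloor.$$

**Seats.** There are *banks* $B_0,\dots,B_N$ of isolated edges. Each of $B_1,\dots,B_N$ has $r+1$ edges, and $B_0$ has $k/2-N(r+1)$.

There are also $N$ disjoint *stages*. Each stage has seats $y_0,y_1,\dots$ and $f_0,f_1,\dots$. We give $y_j$ position $j$ and $f_i$ position $3i$, and stop at position $5rk^3$. A stage has two kinds of edges:

- *Slow edge* $j$ has tail $y_j$ and head $y_{j+r}$.
- *Fast edge* $i$ has tail $f_i$ and head $f_{i+1}$.

A stage therefore consists of $r+1$ paths. To *advance* an edge is to replace it by the next edge of its path. The first two seats of each path, and the seats of $B_0$, are *open*.

**Prices.** Prices decrease in the order stage $1,\dots,$ stage $N$, $B_N,\dots,B_0$. Within a stage they decrease in the order
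$$\text{slow }0,1,2,\quad\text{fast }0,\quad\text{slow }3,4,5,\quad\text{fast }1,\quad\dots$$

**Items.** Every seat has its own item, its *owner*, with primary entry $1$.

Each stage is divided into *rounds* $\ell=0,1,\dots$. Round $\ell$ has *probes* $u=\ell M+1,\dots,\ell M+M-3$. Probe $u$ consists of a first seat $y_{3u+2r}$ and a second seat $y_{3u+2r+1}$, whose owners we call $a_u$ and $c_u$. It has one further item $b_u$, with primary entries $\sqrt\theta$ on the first seat and $1$ on the second. These three are the *probe items*.

So far there are at most $k^4$ seats and $2k^4$ items. We add dummy items, with no primary seats, to reach $n$.

Dummies and owners of open seats have *generation* $0$. The other items of stage $s$ have generation $2s-1$. The owners of $B_s$ have generation $2s$.

**Secondary pairs.** These are given by four rules, the last two within each stage.

1. Every item may use every open seat.
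2. Items of generation at least $2s$ may use the seats of $B_s$.
3. For $i\ge2$, the owner of $f_i$ may use every $y_l$ with $l\le3i+r+5$.
4. In round $\ell$, the owner of $f_{(\ell+1)M}$, called the *donor*, may use the first seat of the first probe. Each $a_u$ may use the first seat of the next probe. The last $a_u$ may instead use $f_{(\ell+1)M+1}$.

*Proof sketch of Theorem 2.* The target concentrates on sets that fill all the banks. The chain passes through the stages in order. Stage $s$ ends when its $r+1$ edges have been traded for $B_s$.

A typical step can either trade one edge or advance the two most expensive edges, and it prefers the two advances. Only $O(r)$ items are special. If the most expensive edge is slow, rule 3 ensures that a trade requires removing two special items. If it is fast, one special item can suffice. Since edges advance two at a time, the second situation is avoided as long as the number of advances is even.

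Removing one special item can change this parity, and the probes repair it. Item $a_u$ is left out with probability about $\theta/2$ when both seats of its probe are filled in one step, but at most $\theta^2$ otherwise. At odd parity, every $a_u$ of a round is therefore likely to be present. Rule 4 then lets the fast edge advance twice at once, which restores even parity.

A stage thus lasts $\Omega(k^2/r^3)$ steps, and there are $\Omega(k/r^2)$ stages. The full proof is in Appendix A.2. ∎

## 4 A Matching Upper Bound

**Theorem 4.** *For every kernel, every $S_0$ with $\mu(S_0)>0$, and every $\varepsilon\in(0,1)$, the chain is within total variation distance $\varepsilon$ of $\mu$ after*
$$O\big(k^3\log(k/\varepsilon)+k^2\log\log(2d)\big)$$
*iterations.*

*Proof sketch.* We score a set by the best normalized log-determinant of a superset, with a penalty for size. The score can be arbitrarily low, but its change under a shift of the penalty is bounded independently of the entries. This change yields a potential that contracts at rate $\Omega(k^{-3})$ until the score is nearly optimal. We deduce that the chain reaches a warm start, and Proposition 1 finishes the argument. The full proof is in Appendix A.3. ∎

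## 5 Extension to Unconstrained NDPPs

Han et al. sample an unconstrained NDPP by drawing its size $k\le d$ and then running the chain. By Theorem 4, $O(d^3\log(d/\varepsilon))$ iterations suffice from any start in the support.

The lower bound also carries over. Multiply $W$ by a power of $\delta$ so that the bank entries tend to infinity and the stage entries tend to zero. This leaves the $k$-NDPP and its chain unchanged. By expansion (1) below, which holds for every even size, the unconstrained process has size $k$ with probability tending to one.

## 6 Conclusion

For kernels of polynomial rank, the uniformly started sampler needs $\widetilde\Theta(k^3)$ iterations in the worst case, against $\widetilde\Theta(k^2)$ from a good start. We have not optimized the logarithmic factors. We also leave open whether the $\log\log d$ term is necessary.

## A Proofs

### A.1 Proof of Lemma 3

The minor summation formula (Ishikawa and Wakayama, 1995) gives
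$$\det L_S=\Big(\sum_{|J|=|S|}\mathrm{Pf}(W_J)\det X_{S,J}\Big)^2.\tag1$$
A forest has at most one perfect matching. Hence $\mathrm{Pf}(W_J)$ is a signed power of $\delta$ when $J$ is the seat set of a configuration, and is zero otherwise. Cheaper configurations have smaller exponents, and distinct exponents differ by at least $k+1$.

The terms of $\det X_{S,J}$ are the seatings of $S$ on $J$. Two seatings with the same secondary pairs coincide, because the primary pairs form a forest. So no terms cancel, and the order of this determinant in $\delta$ is the least number of secondary pairs. That number is at most $k$. Comparing lowest-order terms in (1) proves the lemma. ∎

### A.2 Proof of Theorem 2

We analyze the limiting chain of Lemma 3, with $k$ large. Write $B_{\le s}=B_0\cup\dots\cup B_s$.

#### Valid states

A set is *in stage $s$* if its items have generation at most $2s$ and the most expensive edge of its cheapest configuration belongs to stage $s$. The items of such a set cannot fill $B_{\le s}$. If they could, the remaining items could fill the first edges of the later stages, giving a cheaper configuration.

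Fix a stage $s$. Its *reserve* consists of $B_{\le s-1}$ and the first edge of every path of every later stage. The reserve has $k/2-r-1$ edges.

A *clock* $(j,i)$ designates slow edges $j,\dots,j+r-1$ and fast edge $i$ as *current*. Earlier edges on these paths are *past*, and later ones are *future*. The seats $y_l$ with $l<j+2r$ and $f_l$ with $l\le i+1$ are *created*. The current round is $\lfloor i/M\rfloor$, and $Y$ denotes its created probe seats.

A set $S$ in stage $s$ is *valid* with clock $(j,i)$ if:

- **(V1)** Its cheapest configuration consists of the reserve and the current edges.
- **(V2)** $3i-2\le j\le3i+3$, with the lower limit relaxed to $3i-5$ when $i\equiv1\pmod M$.
- **(V3)** It has no item of generation $2s$, and each of its items of generation $2s-1$ has a created primary seat.
- **(V4)** It contains at most $|Y|$ probe items of the current round.

**Lemma 5.** *Suppose the chain entered stage $s$ fewer than $k^3$ steps ago, in a valid state with clock $(0,0)$ or $(1,0)$, and is still in stage $s$. Every optimal seating of the next state has these properties.*

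1. *The new items have primary seats.*
2. *No edge of an earlier stage or a later bank is used. Each path of a later stage carries at most one edge.*
3. *If an edge of stage $s$ is used, the next state is in stage $s$. Otherwise, if $s<N$, it is valid in stage $s+1$ with clock $(0,0)$ or $(1,0)$.*

*Proof.* Any vacant seat can be filled as follows. If its owner is absent, add it. Otherwise move the owner there and repeat with the seat it left. This terminates, adds one item, and creates no secondary pair. A new item on a secondary seat could be deleted and its seat filled in this way, which proves (1).

The configuration cannot become more expensive, so earlier stages are unused. Suppose both new items share an edge outside $B_{\le s}$. The retained items cannot fill $B_{\le s}$, so one of its edges is unused. Filling that edge instead would be cheaper. Hence every used edge outside $B_{\le s}$ carries a retained item. Retained items cannot use later banks, and can use only the first two seats of a later path. This proves (2).

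Next, let $P\ge2r$ bound the positions of the primary seats of the present items of generation $2s-1$. The present items can use only positions up to $P+2r$ in stage $s$. By the preceding paragraph, $P+4r$ is such a bound after the step. We start with $P=2r$, so the ends of the paths are never approached.

Suppose a later path carries its second edge. Undo this advance and delete the new item on its head. An open seat becomes vacant. If an edge of stage $s$ is used, advance the last used edge on its path, move its tail item to the vacancy, and fill its new head. This is cheaper, a contradiction. So, when an edge of stage $s$ is used, no later path advances and the state stays in stage $s$.

If no edge of stage $s$ is used, (2) forces the use of all of $B_{\le s}$ and one edge of every later path. Some new item sits in $B_{\le s}$, so at most one later path has advanced. Open seats are interchangeable, so by optimality such an advance is that of slow edge $0$ of stage $s+1$. ∎

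#### One step from a valid state

Let $S$ be valid, with a fixed seating on its cheapest configuration. Let $Z$ consist of $Y$ and the uncreated seats of the stage. From (V2), (V3) and $r=4M$ we obtain two facts:

- The seats of $Y$ are heads of current slow edges of index greater than $j+2$.
- No item of $S$ can use a seat of $Z$ through rule 3.

Thus only the probe items and the donor of the current round can use $Z$. The donor is present exactly when $i+1\equiv0\pmod M$, and it is then the only item that can use $f_{i+1}$. By (V4), the probe items fill $Y$ exactly.

Call a set of seats *sealed* if every item of $S$ that can use one of them already sits in the set. Then $Z$ is sealed if the donor is absent, and $Z+f_{i+1}$ is sealed otherwise.

Let $\mathcal C$ be the edges of stage $s$ used after the step. By Lemma 5, either both new items are owners on one edge of $B_s$, or $B_s$ is unused. Put $\nu=0$ in the first case and $\nu=2$ in the second. Then
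$$|\mathcal C|\ge r+\nu/2.\tag2$$
The *gain* of a set of seats is the increase in its number of occupied seats. A sealed set of stage seats has gain at most $\nu$.

**Lemma 6.** *Fix any clock. Let $Z'$ consist of its uncreated seats and the heads of some current edges. Let $\mathcal E$ be a set of current edges with heads outside $Z'$. Suppose $\mathcal C$ contains no past edge and no edge of $\mathcal E$. Suppose also that at most $z+|\mathcal E|-2+\nu$ seats of $Z'$ are occupied after the step, where $z$ counts the created seats of $Z'$. Then $\nu=2$, this bound is attained, and $\mathcal C$ is obtained by advancing the edges of $\mathcal E$.*

*Proof.* At most $r+1-|\mathcal E|-z$ edges of $\mathcal C$ have their head outside $Z'$. Hence $|\mathcal C|\le r-1+\nu$. By (2), $\nu=2$ and equality holds throughout. In particular, no tail lies in $Z'$, and every current edge outside $\mathcal E$ with head outside $Z'$ is used.

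The tail of a used future edge is therefore the head of an edge of $\mathcal E$. This leaves exactly $r+1$ candidate edges, so all are used. ∎

**Lemma 7.** *Suppose $\mathcal C$ has no past edge and omits slow edge $j$. If it also omits slow edge $j+1$, the new clock is $(j+2,i)$. If it also omits fast edge $i$, the new clock is $(j+1,i+1)$ or, only when the donor is present, $(j+1,i+2)$. In all these cases (V1), (V3) and (V4) hold afterwards.*

We call the last outcome a *jump*.

*Proof.* Let $\mathcal E$ be the two omitted edges. If the donor is absent, apply Lemma 6 to $Z$. If it is present and both edges are slow, apply it to $Z+f_{i+1}$.

Now suppose the donor is present and the fast edge is omitted. If fast edge $i+1$ is used, the donor sits on $f_{i+1}$, and Lemma 6 again applies to $Z$. Otherwise apply it to the clock $(j,i+1)$ and its uncreated seats, with $\mathcal E$ consisting of slow edge $j$ and fast edge $i+1$. No item of $S$ can use these seats, because all probes of the round are created by (V2). The result is a jump.

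Conditions (V1) and (V3) follow from Lemma 5. If the round continues, equality in Lemma 6 puts all its probe items on probe seats, giving (V4). If a new round begins, none of its probe seats is created, so (V4) follows from (V3). ∎

**Lemma 8.** *Suppose the retained items can be seated on the present configuration so that both vacancies are reserve seats, usable by every item on a current edge. Then the two most expensive current edges advance, except that the fast edge may jump. The new state is valid.*

*Proof.* Advancing these two edges is feasible: move their tail items to the vacancies and add the owners of the new heads. Call this configuration the target. Then $\mathcal C$ omits every edge that is more expensive than all target edges.

This excludes the two edges in question. It also excludes all past edges, except possibly fast edge $i-1$ when $j\le3i-3$.

In that case (V2) gives $i\equiv1\pmod M$, so $Y$ is empty and the donor is absent. At most $\nu$ future edges are therefore used. If fast edge $i-1$ were used, fast edge $i$ would be omitted. So would some target edge more expensive than fast edge $i-1$, which must be a third current slow edge. Then $|\mathcal C|\le(r-3)+1+\nu$, contradicting (2).

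Lemma 7 now applies. Both edges are slow when $j\le3i+1$, and one is fast when $j\in\{3i+2,3i+3\}$. In each case (V2) is preserved. ∎

Call an item *sensitive* if it sits on a current edge or owns $f_{i-1}$. While $j<2r$, the items on $B_1,\dots,B_{s-1}$ also count as sensitive. A step is *quiet* if it removes no sensitive item.

Lemma 8 applies to every quiet step. Indeed, when $j<2r$ the vacancies are open. When $j\ge2r$, all items on current edges have generation $2s-1$ and can use every reserve seat.

A valid state is *safe* if $j\ge2r$, $j-3i\in\{0,2\}$, and the owner of $f_{i-1}$ sits in the reserve.

**Lemma 9.** *A step from a safe state that removes at most one sensitive item leads to a valid state.*

*Proof.* We may assume that one removed item, $x$, is sensitive. Restoring $x$ and advancing slow edge $j$ is feasible. Hence $\mathcal C$ omits this edge and all past edges. If it omits fast edge $i$, apply Lemma 7; both outcomes satisfy (V2). So assume fast edge $i$ is used.

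Let $J$ be the seats to which the vacancy left by $x$ can be moved, by repeatedly letting a retained item step into it. If $J$ meets the reserve, Lemma 8 applies.

Otherwise, every retained item that can use $J$ sits in $J$. The owner of $f_{i-1}$ is retained and sits in the reserve. It can use every $y_l$ with $l\le j+r$. So $J$ consists only of fast seats and heads of slow edges other than $j$.

The gain of $Z\cup J$ is at most $\nu-1$. To see this, note that $x$ has left, and that the only retained item that could enter from outside is the donor, which is needed on $f_{i+1}$. Both $f_i$ and $f_{i+1}$ stay occupied, so deleting them from $Z\cup J$ does not change the gain.

Lemma 6, with $\mathcal E$ consisting of slow edge $j$, gives the clock $(j+1,i)$. This satisfies (V2), and the other conditions follow as in Lemma 7. ∎

#### Correcting the parity

The *quiet process* always removes a uniformly random pair of nonsensitive items. It can be coupled with the chain until the chain's first nonquiet step. Its steps preserve the parity of $i+j$, except that a jump flips it.

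**Lemma 10.** *In the quiet process, a round takes at most $2M+1$ steps. A round run from its beginning ends in a jump with probability at most $1/k$ at even parity, and at least $3/4$ at odd parity. In each of its nonjump steps, the seating can be updated so that the two tail items move to the reserve and any new fast seat receives its owner.*

*Proof.* The length bound follows from (V2), since $i+j$ grows by at least two per step.

In every step but the last, Lemma 7 uses a sealed set $Z'$. For each possible outcome, the matrix in Lemma 3 is then block triangular. One block has the occupied seats of $Z'$ as columns, and the new items and previous occupants of $Z'$ as rows. The other block does not depend on the new items. It can be seated by moving the tail items to the vacancies.

By induction from the start of the round, the first block admits a seating with only primary pairs. So each new seat outside the probes receives its owner, and probe outcomes are weighted by squared minors of the primary entries.

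Probe $u$ is created by advancing slow edges $3u$ and $3u+1$. Exactly $4u$ advances precede these, counting a jump as two. They therefore occur in the same step exactly at even parity.

- At even parity, the pairs $\{a_u,b_u\}$, $\{a_u,c_u\}$, $\{b_u,c_u\}$ have weights $1,1,\theta$. Item $a_u$ is left out with probability $\theta/(2+\theta)\ge\theta/3$.
- At odd parity, the first step chooses $a_u$ or $b_u$ with weights $1,\theta$. After $b_u$, the second chooses $a_u$ or $c_u$ with weights $1,\theta$. Item $a_u$ is left out with probability at most $\theta^2$.

These probabilities hold conditionally on the earlier probes.

Consider the last step. If every $a_u$ is present, move the donor and all the $a_u$ along rule 4. This fills $f_{i+2}$ without a new item. A jump is then feasible, and it is cheaper than an ordinary advance.

If some $a_u$ is absent, take the uncreated seats together with the probe seats after the last such probe. This set is sealed. Lemma 6 gives an ordinary advance, and the same factorization shows that the new seats receive their owners.

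The jump probability is thus at most $(1-\theta/3)^{M-3}\le1/k$ at even parity, and at least $1-M\theta^2=3/4$ at odd parity. ∎

#### The lifetime of a stage

Put $\rho=(4r+6)/k$. Once $j\ge2r$, a step is nonquiet with probability at most $\rho$, and removes two sensitive items with probability at most $\rho^2$. Reaching $j\ge2r$ takes at most $2r$ quiet steps. The probability of a nonquiet step before then is at most
$$2r\big(\rho+4(r+1)N/k\big)\le\tfrac14.$$

Say that the chain becomes *synchronized* when it finishes an entirely quiet round at even parity, without a jump and with $j\ge2r$. It stays synchronized until the next nonquiet step or jump. By Lemma 10, synchronized states are safe.

From any valid state with $j\ge2r$, the quiet process synchronizes within three rounds, hence within $7M$ steps, with probability at least $1/2$. So the probability that the chain takes a nonquiet step before synchronizing is at most $14M\rho$.

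In $T$ steps, the expected number of losses of synchronization is at most $T(\rho+1/k)$. By Lemmas 8 and 9, each leaves a valid state unless two sensitive items were removed. The probability of losing validity within $T$ steps is therefore at most
$$\tfrac14+14M\rho+T\big(\rho^2+14M\rho(\rho+1/k)\big).$$
This is at most $1/2$ for $T=\lfloor c_1k^2/r^3\rfloor$, where $c_1>0$ is a small absolute constant. Hence each stage lasts at least $T$ steps with probability at least $1/2$, conditionally on the past.

#### Completing the proof

With probability at least $1-2/k$, the uniform start contains only dummies. It is then valid in stage 1 with clock $(0,0)$. By Lemma 5, the stages are visited in order during the first $k^3$ steps.

Comparison with a $\mathrm{Binomial}(N,1/2)$ variable shows that, with probability $1-o(1)$, the chain is in some stage at every time
$$t<NT/4=\Omega(k^3/\log^{10}k).$$
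By Lemma 3 with $A=\emptyset$, the target $\mu$ concentrates on sets that fill all the banks. Such sets are in no stage. The total variation distance in the limit $\delta\to0$ is thus $1-o(1)$.

Only finitely many trajectories are involved, so for large $k$ we can fix $\delta>0$ with distance greater than $0.995$ at all these times. Finally, perturb $W$ and $X$ slightly so that $W+W^\top\succ0$ and every $k$ rows of $X$ are independent. Both $\mu$ and the probabilities of trajectories inside the original support vary continuously. The distance therefore stays above $0.99$. ∎

### A.3 Proof of Theorem 4

By the same continuity, we may assume that $W+W^\top\succ0$ and that every $d$ rows of $X$ are independent. Call $U$ *admissible* if $|U|\le d$ and $|U|\equiv k\pmod2$.

Let $x_a$ be row $a$ of $X$, and let $\tau_a=x_a(X^\top X)^{-1}x_a^\top$ be its leverage score, so that $\sum_a\tau_a=d$. Define
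$$w(U)=\log\frac{\det L_U}{\prod_{a\in U}\tau_a},\qquad\eta=2\log(2d).$$

#### Exchange and near-greediness

**Lemma 11.** *For admissible $U,V$ and $u\in U\oplus V$, there is $v\in(U\oplus V)-u$ with*
$$w(U)+w(V)\le w(U\oplus\{u,v\})+w(V\oplus\{u,v\})+\eta.$$

*Proof.* We adapt the argument of Anari et al. (2021b) for stable polynomials. Call a polynomial stable if it has no zero with all real parts positive.

The polynomial $\det(I+\mathrm{diag}(z)L)$ is stable, because $\mathrm{diag}(z)^{-1}+L$ has positive definite Hermitian part. Invert the variables in $U$, clear denominators, and send the variables outside $D=U\oplus V$ to zero. By Hurwitz's theorem,
$$f(z)=\sum_{R\subseteq D}m_Rz^R,\qquad m_R=\det L_{U\oplus R},$$
is stable.

For $z=x+\mathrm iy$ with $x>0$, the roots of $t\mapsto f(\mathrm iy+tx)$ have nonpositive real parts. Comparing $t=-1$ with $t=1$ and conjugating gives $|f(-z)|\le|f(z)|$. Thus $f(z)+cf(-z)$ is stable for $0\le c<1$. Letting $c\to1$ shows that the even part of $f$ is stable.

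In this even part, set $z_u=1$ and $z_v=\kappa_vt$ with $\kappa_v>0$. We get a stable real polynomial $\sum_lb_lt^l$ of odd degree $e=|D|-1$, with $b_0>0$. It has a real root $-\sigma<0$. Summing the roots and their reciprocals gives $b_{e-1}/b_e\ge\sigma$ and $b_1/b_0\ge1/\sigma$. Therefore
$$m_\emptyset m_D\le\Big(\sum_v\kappa_vm_{\{u,v\}}\Big)\Big(\sum_v\kappa_v^{-1}m_{D-u-v}\Big).$$
Optimizing the $\kappa_v$ yields $\sqrt{m_\emptyset m_D}\le\sum_v\sqrt{m_{\{u,v\}}m_{D-u-v}}$. There are fewer than $2d$ terms, and the leverage scores cancel. ∎

We refer to an application of this lemma as *exchanging at $u$*, with *partner* $v$.

For a retained set $A$, the determinant $\det L_{A+a+b}$ is a nonnegative quadratic form in each of $x_a$ and $x_b$. Every nonnegative quadratic form $q$ satisfies $q(x_a)\le\tau_a\sum_cq(x_c)$. Applying this twice gives
$$\Pr[S'=A+a+b\mid A]\le2\tau_a\tau_b.\tag3$$
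Put $w^+(A)=\max_{a,b}w(A+a+b)$ and $\zeta=w^+(A)-w(S')\ge0$. Applying (3) to the maximizing pair gives $\mathbb E[e^\zeta\mid A]\le\sum_{\{a,b\}}2\tau_a\tau_b\le d^2$. Hence $\mathbb E[\zeta\mid A]\le\eta$.

For $\lambda\in\mathbb R$ and $|R|\le k$, define
$$w_\lambda(U)=w(U)-\lambda\frac{|U|-k}2,\qquad F_\lambda(R)=\max_{U\supseteq R\text{ admissible}}w_\lambda(U).$$
Lemma 11 also holds for $w_\lambda$. Call a $(k-2)$-set $A$ *$\lambda$-closed* if it is the unique maximizer for $F_\lambda(A)$.

**Lemma 12.** *If $A$ is not $\lambda$-closed, then $w(A)+\lambda\le w^+(A)+\eta$ and $F_\lambda(A)-F_\lambda(S')\le2\zeta+4\eta$.*

*Proof.* Let $C\supsetneq A$ attain $F_\lambda(A)$. Exchanging $A$ and $C$ at any element of $C\setminus A$ proves the first claim.

Write $S'=A+a+b$ and suppose $a\notin C$. Exchange $S'$ and $C$ at $a$. If the partner $v$ lies in $C$, then $w(C+a-v)\ge w(C)-\zeta-\eta$. Otherwise the partner is $b$, and we obtain $A$ and $C+a+b$. Exchange these at an element of $C\setminus A$.

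In both cases we get a superset of $A$ of size $|C|$ that contains more of $\{a,b\}$ than $C$ does, at a loss of at most $\zeta+2\eta$. Doing this at most twice proves the second claim. ∎

#### A bounded potential

Fix $\lambda$ and $\Delta>0$. Write $F=F_\lambda$ and $F'=F_{\lambda-\Delta}$, and define
$$\begin{aligned}
\phi(R)&=F'(R)-F(R)-F'(\emptyset)+F(\emptyset),\\
h_v(R)&=F(R-v)-F(R)\ge0,\\
\iota_{uv}(R)&=h_v(R-u)-h_v(R),\\
g_{uv}(R)&=\phi(R)-\phi(R-u-v)+2\eta.
\end{aligned}$$
Note that $\iota_{uv}$ is symmetric in $u$ and $v$. We write $\iota^+=\max(\iota,0)$.

**Lemma 13.**

- *(a) $-\eta\le\phi(R+u)-\phi(R)\le\Delta+\eta$.*
- *(b) $g_{uv}(R)\ge\min(\iota^+_{uv}(R),\Delta)$.*
- *(c) For $R\subseteq S$,*
$$F(R)-F(S)\le\sum_{v\in S\setminus R}\big(h_v(S)+\eta\big)+\sum_{\{u,v\}\subseteq S\setminus R}\iota^+_{uv}(S).$$

*Proof.* In each part we exchange two maximizers at $u$. If both already contain $u$, the required inequality holds without an exchange.

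(a) Exchange the maximizers for $F'(R)$ and $F(R+u)$. The first gains $u$ and grows by $0$ or $2$ elements, and the second shrinks equally. Both still contain $R$. This gives the lower bound. Using $F(R)$ and $F'(R+u)$ gives the upper bound.

(b) By (a), $g_{uv}\ge0$. Put $Q=R-u-v$, and exchange the maximizers for $F'(Q)$ and $F(R)$. If the partner is $v$, then $\phi(R)-\phi(Q)\ge\Delta-\eta$. Otherwise
$$F'(Q)+F(R)\le F'(Q+u)+F(Q+v)+\eta.$$
This says that $\phi(Q+u)-\phi(Q)\ge\iota_{uv}(R)-\eta$. Now apply (a).

(c) Take $u\in S\setminus R$, and exchange the maximizers for $F(R)$ and $F(S)$. If the partner $v$ is outside $S$, then $F(R)-F(R+u)\le h_u(S)+\eta$. Otherwise
$$F(R)-F(R+u+v)\le h_u(S)+h_v(S)+\iota_{uv}(S)+\eta.$$
Induct on $|S\setminus R|$. ∎

From now on set $\Delta=60k^3\eta$.

**Lemma 14.** *Run the chain from any state. Stop when a retained set is $\lambda$-closed or a state satisfies $F(\emptyset)-F(S)\le2\Delta$. The probability of not stopping within $t$ steps is at most $4ke^{-t/(16k^3)}$.*

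*Proof.* Let $\bar h_v=\min(h_v,\Delta)$ and $\alpha=1/(4k^2)$. For a state $S$, define
$$H=\sum_{v\in S}\bar h_v(S),\qquad G=\sum_{\{u,v\}\subseteq S}g_{uv}(S),\qquad\Psi=\Delta+\phi(S)+\alpha(H-2G).$$

*Size of the potential.* Let $R$ contain every $v$ with $h_v\ge\Delta$ and one end of every pair with $\iota_{uv}\ge\Delta$. We have $\phi(R)\le|R|(\Delta+\eta)$ and $\phi(S)-\phi(R)\le F(R)-F(S)$. Lemma 13 therefore gives $\phi(S)\le G+H+k\eta$.

If $G+H<\Delta$, then $R$ is empty and $F(\emptyset)-F(S)\le2\Delta$. So before stopping we have
$$G+H\ge\Delta\quad\text{and}\quad\Psi\le4(G+H).\tag4$$
Also, $0\le g_{uv}\le\phi(S)+k\eta$ and $\phi(S)\le k(\Delta+\eta)$. Hence every state satisfies $\Delta/2\le\Psi\le2k\Delta$.

*One step.* Write $A=S-u-u'$, $S'=A+a+b$ and $\xi=F(A)-F(S')\ge0$. Then $\phi(S')\le\phi(A)+\xi$, and both $h_a(S')$ and $h_b(S')$ are at most $\xi$. For $v\in A$,
$$h_v(S')\le h_v(A)+\xi=h_v(S)+\iota_{uv}(S)+\iota_{u'v}(S-u)+\xi.$$
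Parts (a) and (b) of Lemma 13 give
$$\bar h_v(S')\le\bar h_v(S)+2\big(\phi(S)-\phi(A-v)\big)+\xi+6\eta.\tag5$$

Exchange the maximizers for $F(A-v)$ and $F(S')$ at $v$. The second keeps at least one of $a,b$, say $a$. Thus $F(A-v+a)\ge F(A-v)-\xi-\eta$. This also holds if both maximizers contain $v$. It follows that
$$\phi(S')-\phi(A-v)\le g_{vb}(S')+\xi-\eta.$$
Insert this in (5) and sum over $v$. The pairs charged to different $v$ are distinct, so
$$H(S')-2G(S')\le\sum_{v\in A}\bar h_v(S)+2(k-2)\big(\phi(S)-\phi(S')\big)+k(3\xi+4\eta).$$
With $\gamma=2(k-2)\alpha\le1/2$, we obtain
$$\Psi(S')\le\Big[\Delta+\gamma\phi(S)+(1-\gamma)\phi(A)+\alpha\sum_{v\in A}\bar h_v(S)\Big]+2\xi+\eta.$$

*Drift.* The bracket is nonnegative for every $A$. Averaging over the removed pair gives $\mathbb E\,\phi(A)=\phi(S)+2\eta-G/\binom k2$. If $A$ is not closed, Lemma 12 gives $\mathbb E[\xi\mid A]\le6\eta$. Using (4),
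$$\mathbb E\big[\Psi(S')\mathbf 1_{A\text{ not closed}}\big]\le\Psi(S)-\frac{G+H}{2k^3}+15\eta\le\Big(1-\frac1{16k^3}\Big)\Psi(S).$$
Iterating and using $\Delta/2\le\Psi\le2k\Delta$ proves the lemma. ∎

#### Reaching a warm start

Let $T=\lceil16k^3\log(40k/\varepsilon)\rceil$ and $\Gamma=20T\eta/\varepsilon$. Except with probability $\varepsilon/10$, the values of $\zeta$ over the first $2T$ steps sum to at most $\Gamma$. We work on this event.

Let $\lambda_0$ be the largest value at which no $(k-2)$-set is closed. Apply Lemma 14 at $\lambda_0$. Except with probability $\varepsilon/10$, some state by time $T$ has $F_{\lambda_0}(\emptyset)-F_{\lambda_0}(S)\le2\Delta$. By Lemma 12, all later retained sets up to time $2T$ then satisfy
$$F_{\lambda_0}(\emptyset)-F_{\lambda_0}(A)\le2\Delta+3\Gamma.\tag6$$

Put $\lambda_1=\lambda_0+3\Delta$. Some $(k-2)$-set $A_0$ is its own maximizer at $\lambda_0$, and hence at $\lambda_1$. Thus $F_{\lambda_0}(A_0)-F_{\lambda_1}(A_0)=-3\Delta$. Lemma 13(a), applied with shift $3\Delta$, shows that every state satisfies
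$$F_{\lambda_1}(S)\le F_{\lambda_0}(\emptyset)\le F_{\lambda_1}(\emptyset)-3\Delta+k\eta.$$
So the second stopping condition of Lemma 14 never holds at $\lambda_1$. Except with probability $\varepsilon/10$, some retained set $A$ between times $T$ and $2T$ is therefore $\lambda_1$-closed.

Let $w^*=\max_{|S|=k}w(S)$. For this $A$, inequality (6), Lemma 13(a) and Lemma 12 at $\lambda_0$ give
$$w^*\le F_{\lambda_1}(\emptyset)\le w(A)+\lambda_1+O(\Gamma+k\Delta)\le w^+(A)+O(\Gamma+k\Delta).$$
Each step lowers $w$ by at most $\zeta$. Hence $w(S_{2T})\ge w^*-K$, where $K=O(\Gamma+k\Delta)=\mathrm{poly}(k/\varepsilon)\log(2d)$.

It remains to bound the law of $S_{2T}$. Store the state in $k$ positions and insert each new pair in random order. Except with probability $\varepsilon/10$, every position is resampled by time $2T$.

Condition on such a schedule. By (3), given the past, a resampled position receives item $a$ with probability at most $d\tau_a$. A resampled pair of positions receives $(a,b)$ with probability at most $\tau_a\tau_b$. Considering the last update of each position gives
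$$\Pr[S_{2T}=S\mid\text{schedule}]\le k!\,d^k\prod_{a\in S}\tau_a.$$
The normalizing constant of $\mu$ is at most $e^{w^*}d^k/k!$. So, when $w(S)\ge w^*-K$, this probability is at most $d^{2k}e^K\mu(S)$.

The exceptional events have total probability at most $0.4\varepsilon$. Conditionally on avoiding them, $S_{2T}$ has KL divergence at most $K+2k\log d+\log2$ from $\mu$. By Proposition 1 and Pinsker's inequality, another $O(k^2\log(k/\varepsilon)+k^2\log\log(2d))$ steps bring this conditional law within $\varepsilon/2$ of $\mu$. Adding the first $2T$ steps proves the theorem. ∎
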